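# Inradius of self-dual polyhedral cones with a prescribed number of facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the inradius of a self-dual polyhedral cone in $\mathbb R^n$ can be if the cone has at most $m$ facets. Writing the best value as $\sigma^{-1/2}$, we determine $\sigma-2$ up to absolute constants for all $m\ge n\ge3$. We find $\sigma$ exactly when $n=3$ or $m\le n+2$, and show that $\sigma-2\sim\pi/m$ when $n=4$ and $m\to\infty$. We also prove that an irreducible self-dual polyhedral cone in $\mathbb R^n$ has at least $2n-1$ facets, which is sharp for every $n\ge3$.

## 1 Introduction

The paper [11] by Henrion and Seeger computes the inradius
$$\rho(K)=\max\{\operatorname{dist}[x,\partial K]: x\in K,\ \|x\|=1\}$$
for many closed convex cones $K\subset\mathbb R^n$. Several of them are *self-dual*, that is, equal to
$$K^+=\{y: x^Ty\ge0\text{ for all }x\in K\}.$$
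A self-dual simplicial cone has inradius $1/\sqrt n$ [11, Corollary 2.2]. A certain self-dual cone with five facets in $\mathbb R^3$ does better [11, Example 2.3], and the Lorentz cone reaches $1/\sqrt2$. This suggests a question that does not seem to have been raised: how much inradius can additional facets provide if self-duality is to be kept?

**Definition 1.1.** *For a solid cone $K$, put $\sigma(K)=\rho(K)^{-2}$. For $m\ge n\ge3$, let $\sigma(n,m)$ be the infimum of $\sigma(K)$ over all self-dual polyhedral cones in $\mathbb R^n$ with at most $m$ facets.*

By [11, Theorem 1.4], the condition number (circumradius over inradius) of a self-dual cone is $\sqrt{\sigma(K)-1}$. So we are also looking for the best conditioned cones in this class. The first result covers the whole range of parameters.

**Theorem 1.2.** *There are absolute constants $c_1,c_2>0$ such that, for all $m\ge n\ge3$,*
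$$\frac{c_1}{(2m/n)^{2/(n-2)}-1}\ \le\ \sigma(n,m)-2\ \le\ \frac{c_2}{(2m/n)^{2/(n-2)}-1}.$$

For $m\le2^n$, the best inradius is therefore of order $\sqrt{\log(2m/n)/n}$. For $m\ge2^n$, its distance to $1/\sqrt2$ is of order $m^{-2/(n-2)}$, uniformly in $n$.

When $m$ is close to $n$, finer information comes from a structure theorem. Call a cone *irreducible* if it is not an orthogonal direct sum of two nonzero cones.

**Theorem 1.3.** *An irreducible self-dual polyhedral cone in $\mathbb R^n$ has at least $2n-1$ facets. This bound is attained for every $n\ge3$.*

It follows that $n-\sigma(n,m)$ is of order $\min\{m-n,n\}$ for $m\ge n+2$ (Corollary 3.2). Dimensions three and four are treated in Proposition 2.1 and Theorem 2.4.

Self-dual polyhedral cones have been studied since Barker and Foran [1]. Lovász [14] constructed, in the language of polytopes, examples arbitrarily close to the Lorentz cone; see also [12]. Jensen [13] determined the possible numbers of facets, without an irreducibility requirement. Gouveia and Lourenço [9] studied the slack matrices of these cones, and Han [10] proved an approximation theorem for $n=3$. We know of no earlier estimate for $\sigma(n,m)$ that is sharp uniformly in $n$. Without self-duality, the relation between roundness and face numbers is the subject of the Figiel–Lindenstrauss–Milman inequality [6]; see [2, 15].

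The lower bound in Theorem 1.2 uses standard methods, and the substance of that theorem is the construction. Theorem 1.3 is modelled on Gallai's theorem [7] that an $n$-critical graph with connected complement has at least $2n-1$ vertices.

We write $\mathbb B$ for the closed unit ball. For a compact set $P$, put
$$\|P\|=\max_{x\in P}\|x\|,\qquad P^*=\{y: x^Ty\ge-1\text{ for all }x\in P\}.$$
By the bipolar theorem, $P^{**}=\operatorname{co}(P\cup\{0\})$. We call $P$ *self-polar* if $P=P^*$ ("negatively self-polar" in [13]). In that case
$$\|P\|^{-1}\mathbb B\subset P\subset\|P\|\,\mathbb B,\tag{1}$$
so $\|P\|\ge1$. A self-polar polytope has as many vertices as facets. As in [11], $F(P)=\mathbb R_+(P\times\{1\})$ denotes the cone fitted by $P$.

**Lemma 1.4.** *Let $n\ge2$. If $P\subset\mathbb R^{n-1}$ is a self-polar polytope, then $F(P)$ is self-dual and*
$$\sigma(F(P))\le1+\|P\|^2.\tag{2}$$
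*Up to an orthogonal transformation, every self-dual polyhedral cone in $\mathbb R^n$ has this form, with equality in (2).*

*Proof.* For a polytope $P$ with $0$ in its interior, one has $F(P)^+=F(P^*)$. If $P=P^*$, the facet normals of $F(P)$ are the vectors $(v,1)$ with $v$ a vertex of $P$. Hence $\operatorname{dist}[e_n,\partial F(P)]=(1+\|P\|^2)^{-1/2}$.

Conversely, rotate a self-dual polyhedral cone $K$ so that the maximum defining $\rho(K)$ is attained at $e_n$. Since $e_n$ is interior to both $K$ and $K^+$, the cone is fitted by a polytope with $0$ in its interior, and the preceding formulas apply. □

Thus $\sigma(n,m)-1$ is the infimum of $\|P\|^2$ over self-polar polytopes in $\mathbb R^{n-1}$ with at most $m$ vertices. Finally, the formula $\sigma(K)=\min\{\|x\|^2:x+\mathbb B\subset K\}$ gives
$$\sigma(K_1\times K_2)=\sigma(K_1)+\sigma(K_2),\qquad\sigma(\mathbb R_+)=1.\tag{3}$$
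Cartesian products preserve self-duality and add the numbers of facets.

## 2 Cones in $\mathbb R^3$ and $\mathbb R^4$

### 2.1 Polygonal cones

The three-dimensional case is elementary.

**Proposition 2.1.** *One has $\sigma(3,m)=1+\sec(\pi/q)$, where $q$ is the largest odd integer not exceeding $m$. In particular, $\sigma(3,5)=\sqrt5$.*

*Proof.* A self-polar polygon $P$ has an odd number of edges [13, Theorem 4.4]. By (1), each edge subtends an angle of at most $2\arccos(\|P\|^{-2})$ at the origin. If there are at most $q$ edges, this forces $\|P\|^2\ge\sec(\pi/q)$. The centered regular $q$-gon with $\|P\|^2=\sec(\pi/q)$ is self-polar. □

### 2.2 Glued cones

In $\mathbb R^3$ we shall prescribe the upper half of a self-polar polytope and let polarity produce the lower half. The two halves overlap in a thin antiprism.

For an integer $k\ge2$, put $\varphi=\pi/(2k)$, $a=\sec(\varphi/2)$, $b=\tan(\varphi/2)$, and
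$$z_j=(a\cos j\varphi,\ a\sin j\varphi,\ (-1)^jb),\qquad M=\operatorname{co}\{z_j:j\in\mathbb Z/4k\mathbb Z\}.$$
Note that $b\le1/k$ and $\|M\|^2=1+2b^2$. The identities $a^2-b^2=1=a^2\cos\varphi+b^2$ show that $z_i^Tz_j\ge-1$, with equality when $i-j\in\{2k-1,2k,2k+1\}$.

The facets of the antiprism $M$ are its two bases and the triangles $z_{j-1}z_jz_{j+1}$. These triangles lie in the planes $z_{j+2k}^Tx=-1$. Therefore
$$M=M^*\cap\{|x_3|\le b\}.\tag{4}$$
Put $D_+=\operatorname{co}(M\cup\{e_3/b\})$ and $D_-=\operatorname{co}(M\cup\{-e_3/b\})$. Taking polars in (4), and using $0\in M$, one gets
$$M^*=\operatorname{co}(M\cup\{\pm e_3/b\})=D_+\cup D_-.$$
Since $x_3\le b$ on $D_-$, formula (4) yields $D_-\cap\{x_3\ge-b\}=M$. Hence $D_+\cap D_-=M$ and
$$D_+^*=M^*\cap\{x_3\ge-b\}=D_+.\tag{5}$$
Likewise $D_-^*=D_-$. These two polytopes are variants of the third family in [13, Theorem 4.7].

Let $v(\cdot)$ and $f(\cdot)$ denote the numbers of vertices and facets.

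**Lemma 2.2.** *Let $U$ be a polytope with $M\subset U\subset D_+$. Then $Q=U\cup(U^*\cap D_-)$ is a self-polar polytope, and*
$$f(Q)\le v(U)+f(U)+4k+1.\tag{6}$$
*Suppose, in addition, that $\|U\|\le R$ and that $\max_{x\in U}\theta^Tx\ge1/R$ for all unit vectors $\theta$ with $\theta_3\ge0$. Then $\|Q\|\le R$.*

*Proof.* A segment from $U$ to $D_-$ lies in the convex set $D_+\cup D_-$. Being connected, it meets $D_+\cap D_-=M$, which lies in both $U$ and $D_-$. So $U\cup D_-$ is convex.

The set $L=U^*\cap D_-=(U\cup D_-)^*$ therefore satisfies $L^*=U\cup D_-$. Since $U\subset D_+=D_+^*\subset U^*$,
$$Q^*=U^*\cap(U\cup D_-)=U\cup L=Q.$$
In particular, $Q$ is convex, hence a polytope. Each facet plane of $Q$ is a facet plane of $U$ or of $L$. Also $f(L)\le v(U)+f(D_-)$ and $f(D_-)=v(D_-)\le4k+1$. This proves (6).

Finally, let $y\in L$. If $y_3\ge-b$, then $y\in M\subset U$. Otherwise, the hypothesis applied to $\theta=-y/\|y\|$ gives $x\in U$ with $-1\le x^Ty\le-\|y\|/R$. In both cases $\|y\|\le R$. □

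The next corollary supplies the building block for higher dimensions. We shall use the elementary inequality
$$\log\sec\alpha\le\tfrac23\alpha^2\qquad(0\le\alpha\le1).\tag{7}$$
The symbol $\nu(P)$ denotes the number of nonempty faces of $P$, including $P$ itself.

**Corollary 2.3.** *There is an absolute constant $\kappa\ge1$ such that, for each $\eta\in\,]0,1]$, some self-polar polytope $Q\subset\mathbb R^3$ is invariant under each of the reflections $x_1\mapsto-x_1$ and $x_2\mapsto-x_2$, and satisfies $\|Q\|\le e^\eta$ and $\nu(Q)\le\kappa/\eta$.*

*Proof.* Put $\alpha=\sqrt\eta$ and $k=\lceil2/\alpha\rceil$, so that $\|M\|\le e^{\eta/4}$. The two reflections preserve $M$, because they send $z_j$ to $z_{2k-j}$ and to $z_{-j}$.

Choose an $\alpha$-net $W$ of the closed upper unit hemisphere, for the angular distance, which has $O(1/\eta)$ points and is invariant under both reflections. By (5), the polytope $U=\operatorname{co}(M\cup\|M\|^{-1}W)$ lies in $D_+$. Lemma 2.2 and (7) give an invariant self-polar polytope $Q$ with $\|Q\|\le\|M\|\sec\alpha\le e^\eta$. By (6) and Euler's formula, $\nu(Q)=O(1/\eta)$. □

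### 2.3 Cones in $\mathbb R^4$ with many facets

The facets of a self-polar polytope in $\mathbb R^3$ have fewer than four sides on average. The square grid turns out to be the optimal pattern. The lower bound below is an area estimate in the manner of Fejes Tóth [5].

**Theorem 2.4.** *One has $\sigma(4,m)\ge1+\sqrt{1+2\pi/m}$ for all $m\ge4$, and*
$$\lim_{m\to\infty}m\,(\sigma(4,m)-2)=\pi.$$

*Proof.* Let $Q\subset\mathbb R^3$ be self-polar with $f\le m$ facets, and put $R=\|Q\|$. By Euler's formula, $Q$ has $2f-2$ edges. By (1), each facet lies in a disc of squared radius $R^2-R^{-2}$. A facet with $\ell$ sides thus has area at most $(R^2-R^{-2})\psi(\ell)$, where $\psi(\ell)=(\ell/2)\sin(2\pi/\ell)$. The function $\psi$ is increasing and concave on $[3,\infty[$, and $\psi(4)=2$. Hence
$$4\pi R^{-2}\le\operatorname{area}(\partial Q)\le2m(R^2-R^{-2}).$$
This gives $R^4\ge1+2\pi/m$, which is the lower bound.

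For the upper bound, fix an integer $J\ge3$ and put $\omega=\pi/(2J)$. In what follows $\alpha\to0$ with $J$ fixed. Take $R=(\sec\alpha)^{1/2}$ and $k=\lceil\alpha^{-3/2}\rceil$, so that $\|M\|=1+O(\alpha^3)$.

Let $Z_i$ be the zone of unit vectors with latitude in $[i\omega,(i+1)\omega]$. For $1\le i\le J-2$, cut $Z_i$ by equally spaced parallels and meridians into
$$\left\lceil\frac{\omega}{\sqrt2\,\alpha}\right\rceil\times\left\lceil\frac{2\pi\cos i\omega}{\sqrt2\,\alpha}\right\rceil$$
cells. The set $W$ of all their corners is an $\alpha$-net of these zones. Since $\sum_{i=1}^{J-2}\omega\cos i\omega\le1$, one has $|W|\le(\pi+o(1))\alpha^{-2}$.

Let $W'$ be an $(\alpha/2)$-net of $Z_0\cup Z_{J-1}$ with at most $c_3\omega\alpha^{-2}$ points, where $c_3$ is absolute. Put
$$U=\operatorname{co}\big(M\cup RW\cup\|M\|^{-1}W'\big).$$
For small $\alpha$, one has
$$R(a\cos\omega+b)\le1,\qquad\|M\|\le R,\qquad\cos(\alpha/2)/\|M\|\ge1/R=R\cos\alpha.$$
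The first inequality and (5) give $U\subset D_+$. By the other two, Lemma 2.2 provides a self-polar polytope $Q$ with $\|Q\|\le R$.

It remains to count facets. The corners of a cell form a nearly rectangular isosceles trapezoid, so they lie on the boundary of a cap of radius $O(\alpha)$. This closed cap contains no other corner of the same grid. Indeed, on each parallel the corners nearest to its center lie on the two meridians bounding the cell, and on those meridians the cap cuts out exactly the sides of the cell.

For all but $O(1/\alpha)$ cells, the cap lies in the interior of its zone. The four corners, multiplied by $R$, then span a facet of $U$. Thus $U$ has $q\ge|W|-O(1/\alpha)$ quadrilateral facets. Euler's formula gives $f(U)\le2v(U)-q$, and (6) yields
$$f(Q)\le2|W|+3|W'|+o(\alpha^{-2})\le(2\pi+3c_3\omega+o(1))\,\alpha^{-2}.$$

For large $m$, choose $\alpha^2=(2\pi+4c_3\omega)/m$. Then $f(Q)\le m$ and $R^2-1\sim\alpha^2/2$. Hence $\limsup m(\sigma(4,m)-2)\le\pi+2c_3\omega$. Now let $J\to\infty$. □

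## 3 Cones with few facets

### 3.1 Irreducible cones

Let $K\subset\mathbb R^n$ be a self-dual polyhedral cone with exactly $m$ facets. The set $V$ of unit generators of its extreme rays has $m$ elements. Let $G$ be the graph on $V$ in which distinct $u,v$ are adjacent when $u^Tv>0$.

Distinct nonadjacent vertices are orthogonal. So $K$ is the orthogonal direct sum of the cones generated by the components of $G$, each of which is self-dual in its span. In particular, $K$ is irreducible if and only if $G$ is connected.

The next lemma refines the Borsuk–Ulam bound of Lovász [14] for the chromatic number of the complement of $G$.

**Lemma 3.1.** *Suppose that $V$ is partitioned into $p$ edges of $G$ and further sets $A_1,\dots,A_r$. Then*
$$p+\operatorname{rank}A_1+\dots+\operatorname{rank}A_r\ge n.$$
*If equality holds, then each $\operatorname{cone}A_i$ is self-dual in $\operatorname{span}A_i$.*

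*Proof.* Triangulating $K$ without new rays gives continuous, positively homogeneous functions $\lambda_u:K\to\mathbb R_+$ with $y=\sum_{u\in V}\lambda_u(y)u$.

For $x\in\mathbb R^n$, let $x_\pm$ be the projection of $\pm x$ onto $K$. By Moreau's decomposition, $x=x_+-x_-$ and $x_+^Tx_-=0$. All inner products within $V$ are nonnegative, so
$$\lambda_u(x_+)>0\ \text{ and }\ \lambda_v(x_-)>0\quad\Longrightarrow\quad u^Tv=0.\tag{8}$$
Put $\phi_u(x)=\lambda_u(x_+)-\lambda_u(x_-)$. Consider the map
$$\Phi:\mathbb R^n\to Y=\mathbb R^p\times\operatorname{span}A_1\times\dots\times\operatorname{span}A_r$$
with a component $\phi_u+\phi_v$ for each edge $\{u,v\}$ of the partition, and a component $\sum_{u\in A_i}\phi_u\,u$ for each $i$. This map is continuous, odd and positively homogeneous.

By (8), an edge component is a difference of two nonnegative sums, at most one of which is positive. Also by (8), the component of $A_i$ has the form
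$$y'-y''\quad\text{with}\quad y',y''\in\operatorname{cone}A_i,\quad y'^Ty''=0.\tag{9}$$
Since $K$ is pointed, $\Phi(x)=0$ forces all $\lambda_u(x_\pm)$ to vanish, and so $x=0$. The Borsuk–Ulam theorem gives $\dim Y\ge n$.

Suppose that $\dim Y=n$. Then $\Phi$ is onto. Indeed, if it missed a vector, it would miss all nonzero multiples of that vector, and projecting along them would contradict the Borsuk–Ulam theorem. So every $y\in\operatorname{span}A_i$ has the form (9). If $y$ lies in the dual of $\operatorname{cone}A_i$, then $0\le y^Ty''=-\|y''\|^2$, whence $y=y'\in\operatorname{cone}A_i$. The opposite inclusion holds because $A_i\subset K$. □

A graph is *factor-critical* if deleting any one vertex leaves a graph with a perfect matching. We use the following form of the Gallai–Edmonds theorem [4, Theorem 2.2.3]. Every graph $G$ has a vertex set $S$ such that all components of $G-S$ are factor-critical, and the vertices of $S$ can be matched to distinct adjacent components.

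*Proof of Theorem 1.3.* Let $G$ be connected and take $S$ as above. Consider the bipartite adjacency graph between $S$ and the components of $G-S$. If $s\in S$ is adjacent to a component $C$, then $C\cup\{s\}$ can be partitioned into $(|C|+1)/2$ edges. Call $C$ *heavy* if $\operatorname{rank}C\ge(|C|+1)/2$. Otherwise $\operatorname{rank}C<|C|/2$, since $|C|$ is odd.

Suppose first that the heavy components can be matched into $S$. Enlarge this matching along augmenting paths to a maximum one, which then covers $S$ and all heavy components. This partitions $V$ into edges and components that are not heavy. Lemma 3.1 gives $n\le m/2$.

Otherwise, by Hall's theorem, there is a minimal family $\mathcal T$ of heavy components whose set $S'\subset S$ of neighbors satisfies $|S'|<|\mathcal T|$. By minimality, $|S'|=|\mathcal T|-1$, and for each $C\in\mathcal T$ the family $\mathcal T\setminus\{C\}$ can be matched onto $S'$.

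Let $Z$ be the set of vertices lying neither in $S'$ nor in a member of $\mathcal T$. The set $Z$ and the members of $\mathcal T$ are mutually orthogonal, so
$$\operatorname{rank}Z+\sum_{C'\in\mathcal T}\operatorname{rank}C'\le n.\tag{10}$$
Fix $C\in\mathcal T$. Using the matching of $\mathcal T\setminus\{C\}$, partition $V$ into $Z$, $C$ and
$$p=\sum_{C'\in\mathcal T\setminus\{C\}}\frac{|C'|+1}2\le\sum_{C'\in\mathcal T\setminus\{C\}}\operatorname{rank}C'$$
edges. Comparing with (10), we see that equality holds both in (10) and in Lemma 3.1. Hence $\operatorname{cone}Z$ and $\operatorname{cone}C$ are self-dual in their spans.

As $C$ was arbitrary, $\operatorname{cone}(V\setminus S')$ is self-dual in $\mathbb R^n$. It is contained in $K$, so by duality it equals $K$. This forces $S'=\emptyset$. Thus $\mathcal T$ consists of a single component of $G$, which is $G$ itself. So $G$ is factor-critical, and $V$ splits into $(m-1)/2$ edges and one vertex. Lemma 3.1 gives $n\le(m+1)/2$.

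For sharpness, we extend the second family in [13, Theorem 4.7]. Let $n\ge3$, let $\Delta\subset\mathbb R^{n-2}$ be a self-polar simplex with gauge $g$, and put
$$P=\operatorname{co}\big((\Delta\times\{0,-1\})\cup\{(0,1)\}\big).$$
Then
$$P^*=\{(y,s):g(y)\le1,\ g(y)+s\le1,\ s\ge-1\}=P,$$
and $P$ has $2n-1$ vertices. In the graph of $F(P)$, each vertex $(v,0)$ is adjacent to $(v,-1)$ and to $(0,1)$. Hence $F(P)$ is irreducible. □

For $n=3$, this last cone is the one in [11, Example 2.3], up to rotation.

### 3.2 Nearly simplicial cones

The formula $\rho(K)=1/\sqrt n$ for self-dual simplicial cones now has a stable version.

**Corollary 3.2.** *For $m>n\ge3$,*
$$(3-\sqrt5)\min\left\{\left\lfloor\frac{m-n}2\right\rfloor,\left\lfloor\frac n3\right\rfloor\right\}\le n-\sigma(n,m)\le m-n-1.$$
*Furthermore, $\sigma(n,n+1)=n$ and $\sigma(n,n+2)=n-3+\sqrt5$.*

*Proof.* Take the product of $j$ optimal pentagonal cones and $n-3j$ half-lines. It has $n+2j$ facets, and $\sigma=n-j(3-\sqrt5)$ by (3). This gives the first inequality.

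Now split a self-dual cone $K$ with at most $m$ facets into irreducible summands $K_i$, of dimension $n_i$ and with $m_i$ facets. Half-lines contribute nothing to $n-\sigma(K)$. Any other summand has $n_i\ge3$, and $\sigma(K_i)\ge2$ by Lemma 1.4. Theorem 1.3 then gives
$$n_i-\sigma(K_i)\le n_i-2\le m_i-n_i-1.$$
Summation proves the second inequality, and with it the case $m=n+1$.

If $m=n+2$, the relation $m_i-n_i\ge n_i-1\ge2$ allows at most one summand other than a half-line, and it has $(n_i,m_i)=(3,5)$. Proposition 2.1 completes the proof. □

## 4 Cones with any number of facets

### 4.1 Composite cones

Lovász's construction [14] raises the dimension by one at each step. The following operation doubles it, with an arbitrarily small loss of roundness.

**Lemma 4.1.** *Let $P_1\subset\mathbb R^{d_1}$, $P_2\subset\mathbb R^{d_2}$ and $Q\subset\mathbb R^3$ be self-polar polytopes, with $Q$ invariant under each sign change of its first two coordinates. Let $P$ be the convex hull of the points*
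$$(|q_1|v_1,\ |q_2|v_2,\ q_3)\in\mathbb R^{d_1+d_2+1},\tag{11}$$
*where $v_1,v_2,q$ range over the vertices of $P_1,P_2,Q$. Then $P$ is self-polar, and*
$$\|P\|\le\|Q\|\max\{\|P_1\|,\|P_2\|\},\qquad\nu(P)\le\nu(Q)\,\nu(P_1)\,\nu(P_2).$$

*Proof.* Since $P_i=P_i^*$, the gauge of $P_i$ is $g_i(y)=\max_{v\in P_i}(-v^Ty)$. For $y=(y_1,y_2,s)$, write $\hat y=(g_1(y_1),g_2(y_2),s)$. Minimizing first over $v_1,v_2$, and then using the symmetry of $Q$, one gets
$$\min_{x\in P}x^Ty=\min_{q\in Q}\big(-|q_1|g_1(y_1)-|q_2|g_2(y_2)+q_3s\big)=\min_{q\in Q}q^T\hat y.\tag{12}$$
Hence $P^*=\{y:\hat y\in Q\}$. This set contains the points (11), so $P\subset P^*$.

Conversely, let $\hat y=\sum_q\lambda_qq$ be a convex combination of vertices of $Q$. Put $t_i=\sum_q\lambda_q|q_i|$. Since $t_i\ge g_i(y_i)$, one can write $y_i=t_iw_i$ with $w_i\in P_i$. Then
$$y=\sum_q\lambda_q\,(|q_1|w_1,\ |q_2|w_2,\ q_3)\in P.$$
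Thus $P=P^*$. The bound on $\|P\|$ follows from (11) and $\|P_i\|\ge1$.

A point (11) attains the minimum in (12) exactly when two conditions hold. First, $(-|q_1|,-|q_2|,q_3)$ minimizes the linear form $\hat y$ on $Q$. Second, $v_i$ minimizes $y_i$ on $P_i$ whenever $q_i\ne0$. So each nonempty face of $P$ is determined by a triple of nonempty faces of $Q$, $P_1$ and $P_2$. □

We iterate this operation along a binary tree, with higher accuracy near the root. The scheme is borrowed from the tower of variables of Ben-Tal and Nemirovski [3].

**Theorem 4.2.** *There is an absolute constant $\gamma\ge6$ such that, for all $n\ge2$ and $\varepsilon\in\,]0,1]$, some self-dual polyhedral cone $K\subset\mathbb R^n$ satisfies $\sigma(K)\le1+e^{2\varepsilon}$ and has at most $\gamma^n\varepsilon^{-(n-2)/2}$ nonzero faces in total.*

*Proof.* Put $\gamma=6\kappa$, with $\kappa$ as in Corollary 2.3. By Lemma 1.4, it suffices to construct self-polar polytopes $P_n\subset\mathbb R^{n-1}$ with
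$$\log\|P_n\|\le\varepsilon\Big(1-\frac2n\Big),\qquad\nu(P_n)\le\frac{\gamma^n}{5\kappa n}\,\varepsilon^{-(n-2)/2}.\tag{13}$$

Take $P_2=[-1,1]$. Let $P_3$ be the self-polar regular $q$-gon, where $q$ is the least odd integer with $q\ge4/\sqrt\varepsilon$. Then $\nu(P_3)\le13/\sqrt\varepsilon$, and $\log\|P_3\|\le\varepsilon/3$ by (7). So (13) holds for $n=2,3$.

For $n\ge4$, put $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Then $n_2\le2n/3$ and $n_1n_2\ge n^2/5$. Apply Lemma 4.1 to $P_{n_1}$, $P_{n_2}$ and the polytope of Corollary 2.3 with $\eta=\varepsilon/n$. The resulting polytope $P_n\subset\mathbb R^{n-1}$ satisfies
$$\log\|P_n\|\le\frac\varepsilon n+\varepsilon\Big(1-\frac3n\Big),\qquad\nu(P_n)\le\frac{\kappa n}\varepsilon\cdot\frac{\gamma^n\,\varepsilon^{-(n-4)/2}}{25\kappa^2n_1n_2}.$$
These inequalities imply (13). □

### 4.2 The two-sided estimate

In this subsection we put
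$$\beta=\frac2{n-2},\qquad\tau=(2m/n)^\beta-1.$$
The next proposition uses the Khatri–Šidák inequality [16]: the standard Gaussian measure of an intersection of centered slabs is at least the product of their measures. This way of applying it follows Gluskin [8] and Barvinok [2].

**Proposition 4.3.** *Let $m\ge n\ge3$, let $P\subset\mathbb R^{n-1}$ be a self-polar polytope with at most $m$ vertices, and put $R=\|P\|$. Then*
$$R^2-1\ge\frac1{m^\beta-1}\qquad\text{and}\qquad R^2\ge\frac n{36\log(2m/n)}.$$

*Proof.* If $x$ and $-x$ both lie in $P$, then $-\|x\|^2\ge-1$. Hence
$$\{x:|v^Tx|\le1\text{ for all vertices }v\}=P\cap(-P)\subset\mathbb B.\tag{14}$$
So the unit sphere is covered by $2m$ caps of angular radius $\alpha=\arccos(1/R)$. Each has normalized measure at most $\frac12\sin^{n-2}\alpha$. Therefore $1\le m(1-R^{-2})^{1/\beta}$, which is the first inequality.

Next, let $\xi$ be a standard Gaussian vector in dimension $d=n-1$, and put $s=\sqrt d/(2R)$. Apply the Khatri–Šidák inequality to (14) dilated by $\sqrt d/2$, and Markov's inequality to $\exp(-3\|\xi\|^2/2)$. This gives
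$$\big(1-e^{-s^2/2}\big)^m\le\operatorname{Prob}\{\|\xi\|\le\sqrt d/2\}\le(e^{3/8}/2)^d\le e^{-n/5}.$$
It follows that $e^{-s^2/2}\ge1-e^{-n/(5m)}\ge n/(6m)$. Thus
$$\frac n{6R^2}\le s^2\le2\log(6m/n)\le6\log(2m/n).\qquad\square$$

*Proof of Theorem 1.2.* We begin with the lower bound. Since $\log(2m/n)\le n\tau/2$, Proposition 4.3 gives $R^2\ge1/(18\tau)$. If $\tau\le1/36$, then $R^2-1\ge1/(36\tau)$. If $\tau>1/36$, then
$$m^\beta=(n/2)^\beta(1+\tau)\le e(1+\tau)\le101\tau,$$
and the first inequality of the proposition gives $R^2-1\ge1/(101\tau)$. So one can take $c_1=1/101$.

For the upper bound, note that $n\beta\le6$ and $1+\tau\le m^\beta$. If $m\ge\gamma^n$, apply Theorem 4.2 with $\varepsilon=(\gamma^n/m)^\beta$. The cone has at most $m$ facets, so
$$\sigma(n,m)-2\le e^{2\varepsilon}-1\le7\varepsilon\le7\gamma^6/\tau.$$

If $m<\gamma^n$, let $j\ge0$ be the largest integer with $\gamma^j\le m/n$. Then $j<n$, and we claim that
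$$\sigma(n,m)\le\frac{36n}{j+1}.$$
For $j=0$, the nonnegative orthant suffices. For $j\ge1$, write $n$ as a sum of $\lceil n/j\rceil$ positive integers not exceeding $j$. Take the product of the corresponding cones of Theorem 4.2 with $\varepsilon=1$, using half-lines for parts equal to one. This product has at most $n\gamma^j\le m$ facets. By (3), it satisfies $\sigma\le(1+e^2)\lceil n/j\rceil\le18n/j$, which proves the claim.

Finally, $1+\tau\le\gamma^6$ in this case, so
$$\gamma^{-6}\tau\le\log(1+\tau)=\beta\log(2m/n)\le\frac{12(j+1)\log\gamma}n.$$
Hence $\sigma(n,m)\le432\gamma^6(\log\gamma)/\tau$. □

## 5 By way of conclusion

Table 1 collects the results. The symbol $\asymp$ denotes equality up to absolute constant factors, which we have not tried to optimize.

| Range | Result | Source |
|---|---|---|
| $m\le n+1$ | $\sigma=n$ | Corollary 3.2 |
| $m=n+2$ | $\sigma=n-3+\sqrt5$ | Corollary 3.2 |
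| $n+2\le m\le2n$ | $n-\sigma\asymp m-n$ | Corollary 3.2 |
| $m\le2^n$ | $\sigma\asymp n/\log(2m/n)$ | Theorem 1.2 |
| $m\ge2^n$ | $\sigma-2\asymp m^{-2/(n-2)}$ | Theorem 1.2 |
| $n=3$, $m$ odd | $\sigma=1+\sec(\pi/m)$ | Proposition 2.1 |
| $n=4$, $m\to\infty$ | $\sigma-2\sim\pi/m$ | Theorem 2.4 |

*Table 1: Behavior of $\sigma=\sigma(n,m)$ for $m\ge n\ge3$. The best inradius is $\sigma^{-1/2}$.*

Two questions about exact constants are left open. The first is whether products of regular pentagonal cones and half-lines are optimal whenever $m-n$ is even and $m\le5n/3$. Corollary 3.2 proves this only for $m-n\le2$. The second is to find the analogue of the constant $\pi$ of Theorem 2.4 in dimensions $n\ge5$.

## References

[1] G.P. Barker and J. Foran. Self-dual cones in Euclidean spaces. *Linear Algebra Appl.* **13** (1976), 147–155.

[2] A. Barvinok. A bound for the number of vertices of a polytope with applications. *Combinatorica* **33** (2013), 1–10.

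[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **26** (2001), 193–205.

[4] R. Diestel. *Graph Theory*, 5th edition. Springer, Berlin, 2017.

[5] L. Fejes Tóth. *Regular Figures*. Pergamon Press, Oxford, 1964.

[6] T. Figiel, J. Lindenstrauss and V.D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* **139** (1977), 53–94.

[7] T. Gallai. Kritische Graphen II. *Publ. Math. Inst. Hungar. Acad. Sci.* **8** (1963), 373–395.

[8] E.D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* **64** (1989), 85–96.

[9] J. Gouveia and B.F. Lourenço. Self-dual polyhedral cones and their slack matrices. arXiv:2207.11747.

[10] H. Han. Approximation of spherical convex bodies of constant width $\pi/2$. arXiv:2409.00596.

[11] R. Henrion and A. Seeger. Inradius and circumradius of various convex cones arising in applications. WIAS Preprint 1505, Berlin, 2010.

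[12] Á.G. Horváth and I. Prok. Strongly self-dual polytopes. arXiv:2501.16121.

[13] A. Jensen. Self-polar polytopes. arXiv:1902.00784.

[14] L. Lovász. Self-dual polytopes and the chromatic number of distance graphs on the sphere. *Acta Sci. Math. (Szeged)* **45** (1983), 317–323.

[15] T. Milo. On tightness of the Figiel–Lindenstrauss–Milman inequality. arXiv:2504.13571.

[16] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62** (1967), 626–633.
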